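# REGRESSION TYPE PROBLEMS WITH POWER SINGULARITIES: EXACT EQUIVALENCE OF RISKS

Claude

*Autonomous unpublished manuscript*

Let the responses $Y_i$ have densities $f(y|x_i,\theta(x_i))$ of known form, with $\theta$ an unknown real function. Suppose that $f$ is smooth apart from finitely many power singularities, of a common order $\alpha<2$, that move with the parameter. We show that two such identifiable families with the same parametric limit experiments have asymptotically the same attainable regression risks, for bounded losses that are integrals of convex losses. This holds under any known i.i.d. design and on every sup-norm compact class $\Theta$, with no smoothness or entropy condition. If $\Theta$ is convex, the ratio of the minimax $L_p$-risks tends to one for $1\le p<\infty$. A local version holds for every design and sample size, and has a converse. For regular families the corresponding statement is false, even for $L_1$-rates.

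*Key words and phrases.* Nonparametric regression, nonregular families, limit experiments, minimax risk, Poisson boundary model, less noisy order.

## 1. Introduction

The local asymptotic risks in estimating a real parameter depend on the family of densities only through its limit experiments [Le Cam (1986)]. In the regression type problem of Yatracos (1989), the responses have densities $f(y|x_i,\theta(x_i))$, the function $\theta$ ranges over a sup-norm compact set $\Theta$, and $\theta(x)$ need not be a mean. He treated it as an aggregate of estimation problems, one at each design point, and asked whether the optimal rate depends on the role of $\theta(x)$ in the density. Two questions are left open by that work.

1. If two families have the same limit experiments at each point, do they have the same regression risks, constants included, on every sup-norm compact $\Theta$?
2. What determines the risk for families such as the uniform and the shifted exponential, for which his rates are not optimal?

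We answer both for densities with power singularities. For these families the answer to the first question is yes: *the risks depend only on the leading terms of the singularities.* When there are no cusps, they are the risks of a Poisson model built from those terms. The comparison concerns whole risk functions. It covers $L_p$-estimation of $\theta$ and its derivatives, estimation of bounded real functionals, and testing.

For regular families the answer to the first question is no. We exhibit two Bernoulli families with identical Hellinger distances, and a convex compact $\Theta$ on which their minimax $L_1$-risks differ by a power of $n$ along a subsequence.

Parametric problems with power singularities are treated by Ibragimov and Has'minskii (1981). Regression rates for nonregular errors were obtained by Hall and Van Keilegom (2009), Jirak, Meister and Reiss (2014) and Baraud, Birgé and Sart (2017).

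Comparisons that preserve constants usually rest on Le Cam equivalence, as in Brown and Low (1996) and Grama and Nussbaum (2002) for regular models. Such equivalence can fail without smoothness [Brown and Zhang (1998)]. The closest result to ours is that of Meister and Reiss (2013). They prove Le Cam equivalence to a Poisson model for additive errors whose density jumps at its endpoints, with one covariate and smoothness greater than two. We restrict the losses instead of the functions. In return, the covariate space is any compact metric space, the parameter need not be a location, and all orders in $(0,2)$ are covered.

The proof uses the less noisy order of Körner and Marton (1977), in the $\chi^2$-form of Makur and Polyanskiy (2018). This order is known to pass to products, and it compares quadratic risks. Two further steps are needed. Lemma 1 shows that a singularity dominates the rest of the density in this order, uniformly over all priors on a short interval. Lemma 2 shows that a nearly exact comparison in both directions extends from quadratic loss to all convex losses, with a factor close to one.

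## 2. Notation, assumptions, examples

Let $\mathcal X$ be a compact metric space, $T$ a compact interval with nonempty interior, and $T'\supset T$ an open interval. A *family* is a jointly measurable collection of Lebesgue densities $f(\cdot|x,t)$ on $R$, with $x\in\mathcal X$ and $t\in T'$. The symbol $u_+^{s}$ means $u^s$ for $u>0$ and $0$ otherwise. Unspecified constants may change from line to line.

Fix $\alpha\in(0,2)$. The assumptions are as follows.

**A1.** There are $k\ge1$ points $y_1(x,t),\dots,y_k(x,t)$, distinct for each $(x,t)$. The functions $y_j$ and $\partial_ty_j$ are continuous, and $\partial_ty_j\neq0$. Let
$$f_j(u|x,t)=f(y_j(x,u)|x,t)\,|\partial_uy_j(x,u)|$$
be the density in the coordinate $u$. For some $\rho_0>0$ and $\gamma\in(0,1)$, and for $u,t\in T'$ with $0<|u-t|<\rho_0$,
$$f_j(u|x,t)=c_j+a_j(u-t)_+^{\beta_j-1}+b_j(t-u)_+^{\beta_j-1}+r_j(u|x,t).\tag{1}$$
Here $a_j,b_j,c_j$ are continuous functions of $(x,u)$. The remainder is twice continuously differentiable in $t\ne u$, with
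$$|\partial_t^ir_j|\le C|u-t|^{\beta_j-1+\gamma-i},\qquad i=0,1,2.$$
Each $j$ is of one of the following types, the same for all $(x,u)$.

- *Left endpoint:* $\beta_j=\alpha$, $a_j>0$, $b_j=c_j=0$, and $r_j=0$ for $u<t$.
- *Right endpoint:* $\beta_j=\alpha$, $b_j>0$, $a_j=c_j=0$, and $r_j=0$ for $u>t$.
- *Two-sided:* $\beta_j=\alpha$, $c_j=0$, $a_j,b_j>0$, and $a_j\ne b_j$ if $\alpha=1$.
- *Cusp:* $\alpha>1$, $\beta_j=(\alpha+1)/2$, $c_j>0$, and $(a_j,b_j)\neq(0,0)$.

**A2.** For each small $\rho>0$ there are $\delta>0$ and $C$ with the following property. For $x\in\mathcal X$ and $t_0\in T$, put $J=[t_0-\delta,t_0+\delta]$ and $S=R\setminus\bigcup_jy_j(x,[t_0-\rho,t_0+\rho])$. Then $f(y|x,\cdot)\in C^2(J)$ for $y\in S$, and, with $0/0=0$,
$$\int_S\frac{\sup_J(|\partial_tf|^2+|\partial_t^2f|^2)}{\inf_Jf}\,dy\le C.$$

**A3.** For each $\delta>0$, the distance $\|f(\cdot|x,s)-f(\cdot|x,t)\|_1$ is bounded away from zero over $x\in\mathcal X$ and $s,t\in T$ with $|s-t|\ge\delta$.

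The following examples satisfy A1–A3, as direct calculation shows.

EXAMPLE 1. The density $e^{t-y}$, $y>t$, has a left endpoint with $\alpha=1$ and $a_1=1$. So do the half-normal and half-Cauchy location families, scaled to have height one at the endpoint. The uniform density on $(0,t)$, with $T\subset(0,\infty)$, has a right endpoint with $b_1=1/u$.

EXAMPLE 2. The gamma and Weibull location families with shape $\alpha$ have a left endpoint. Their symmetrized versions have a two-sided singularity when $\alpha\ne1$. The beta$(\alpha,\alpha)$ location family has two endpoints.

EXAMPLE 3. The density proportional to $\exp(-|y-t|^s)$, $0<s<1/2$, has a cusp with $\alpha=1+2s$.

DEFINITION. Suppose $f$ has no cusps. Fix a compact interval $T_1\subset T'$ with $T$ in its interior, and a design law $P$. The *Poisson model* of $f$ with sample size $n$ consists of $k$ independent Poisson processes on $\mathcal X\times T_1$, with intensities
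$$n\{a_j(x,u)(u-\theta(x))_+^{\alpha-1}+b_j(x,u)(\theta(x)-u)_+^{\alpha-1}\}\,P(dx)\,du .$$

DEFINITION. Let $(Z,\xi)$ be a probability space and $A$ a compact interval. An action is a measurable map $d:Z\to A$. A *convex integral loss* has the form
$$L(\theta,d)=\int\ell_\theta(z,d(z))\,\xi(dz),$$
where $\ell_\theta$ takes values in $[0,1]$, is measurable in $z$, and is continuous and convex in its second argument. The risk of an estimate $\hat d$ is written $R(\theta,\hat d)$.

Up to a constant factor, these losses include $\int|d-\Psi_\theta|^p\,d\xi$ for $1\le p<\infty$ and any uniformly bounded measurable functions $\Psi_\theta$. By convexity, a randomized estimate can be replaced by its average.

DEFINITION. Let $\mathcal E$ be an experiment with densities $p_\theta$. For a finitely supported prior $\mu$ and a real function $\varphi$ of the parameter, put $\nu=(\varphi-\mu\varphi)\mu$ and
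$$Q_{\mathcal E}(\mu,\varphi)=\operatorname{Var}E[\varphi(\theta)\mid\text{data}]=\int\frac{(\nu p)^2}{\mu p},\tag{2}$$
where $\nu p=\int p_\theta\,\nu(d\theta)$. Write $\mathcal E\succeq\mathcal F$ if $Q_{\mathcal E}\ge Q_{\mathcal F}$ for all $\mu$ and $\varphi$.

Thus $\mathcal E\succeq\mathcal F$ says that no quadratic Bayes risk is larger in $\mathcal E$ than in $\mathcal F$. The order passes to products: replace one factor at a time, taking as prior the posterior given the other factors.

Let $Q_{f,x}$ be the form (2) for one observation from $f(\cdot|x,t)$, with parameter $t$. For the Poisson model, define $Q_{f,x}$ by the integral in (2), with the functions in braces in place of densities.

Finally, freeze the coefficients in (1) at $(x,t_0)$, and put
$$\lambda_j(u)=a_ju_+^{\beta_j-1}+b_j(-u)_+^{\beta_j-1},\qquad 
Q^*_{f,x,t_0}(\mu,\varphi)=\sum_{j}\int_R\frac{(\lambda_j*\nu)^2}{w_j}\,du,$$
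where $w_j=c_j$ for a cusp and $w_j=\lambda_j*\mu$ otherwise.

Since $\nu$ has total mass zero, the integrands are $O(|u|^{\alpha-3})$ at infinity. For a fixed finite support and fixed $\varphi$, dominated convergence shows that $Q^*$ is bounded and continuous in the prior weights and in $t_0\in T$. Translating the parameter leaves $Q^*$ unchanged. Dilating it by $\sigma>0$ multiplies $Q^*$ by $\sigma^\alpha$.

## 3. Comparison of estimates, minimax risks

**THEOREM 1.** *Let $f$ and $g$ satisfy* A1 *and* A2 *with the same $\alpha$. The following are equivalent.*

(a) *For every $x$, every interior point $t$ of $T$ and every finite $H\subset R$, the Le Cam distance between*
$$\{f(\cdot|x,t+hn^{-1/\alpha})^{\otimes n}:h\in H\}\quad\text{and}\quad\{g(\cdot|x,t+hn^{-1/\alpha})^{\otimes n}:h\in H\}$$
*tends to zero.*

(b) *$Q^*_{f,x,t}=Q^*_{g,x,t}$ for all $x\in\mathcal X$ and $t\in T$.*

(c) *For every $\eta\in(0,1)$ there is $\delta>0$ with the following property. Take any $n$, any design $x_1,\dots,x_n$, any set $\Theta$ of functions from $\mathcal X$ to $T$ that differ by at most $\delta$ at each design point, and any convex integral loss. Let $\hat d$ be an estimate based on responses from $g$, each deleted independently with probability $\eta$. Then some estimate $\tilde d$ based on the $n$ responses from $f$ satisfies*
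$$R(\theta,\tilde d)\le(1+\eta)R(\theta,\hat d)\qquad\text{for all }\theta\in\Theta.$$
*The same holds with $f$ and $g$ interchanged.*

In particular, (b) holds whenever $f$ and $g$ have the same leading terms in (1).

For the global result, let the $X_i$ be i.i.d. with any known law $P$. Let $\Theta$ be a sup-norm compact set of measurable functions from $\mathcal X$ to $T$. When $\Theta$ is convex, consider the minimax risk for sample size $n$,
$$M_n(f)=\inf_{\hat d}\sup_{\theta\in\Theta}E_\theta\int|\hat d-\Psi_\theta|^p\,d\xi,\qquad1\le p<\infty.$$
Here $\theta\mapsto\Psi_\theta$ is affine, and the $\Psi_\theta$ are uniformly bounded and not all equal $\xi$-a.e. The main case is $\Psi_\theta=\theta$.

**THEOREM 2.** *Let $f$ satisfy* A1–A3. *Let $g$ be either a family satisfying* A1–A3 *and the conditions of Theorem 1, or, if $f$ has no cusps, the Poisson model of $f$.*

(i) *For every $\eta\in(0,1)$ there are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and every convex integral loss. For each estimate $\hat d$ from $g$ with sample size $\lfloor(1-\eta)n\rfloor$, there is an estimate $\tilde d$ from $f$ with sample size $n$ such that*
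$$R(\theta,\tilde d)\le(1+\eta)R(\theta,\hat d)+e^{-cn}\qquad\text{for all }\theta\in\Theta.$$
*The same holds with $f$ and $g$ interchanged.*

(ii) *If $\Theta$ is convex, then $M_n(f)/M_n(g)\to1$.*

(iii) *Suppose instead that $g$ is any family satisfying* A1–A3 *with the same $\alpha$ and the same set of types as $f$. If $\Theta$ is convex, then $M_n(f)/M_n(g)$ stays bounded away from zero and infinity as $n\to\infty$.*

The next result shows that singularities are essential.

**THEOREM 3.** *Let $T=[-1/2,1/2]$ and $Y\in\{-1,1\}$, with mean $t$ under $f$ and mean $m(t)=\sin(\pi/4+\arcsin t)$ under $g$. These families have identical Hellinger distances and satisfy* (a) *with $\alpha=2$. For the uniform design on $[0,1]$ and $L_1$-loss, there is a convex sup-norm compact $\Theta$ such that, for infinitely many $n$,*
$$M_n(f)\le4n^{-1/3},\qquad M_n(g)\ge n^{-1/4}/\log n .$$

Theorem 3 and the following lemma are proved in the Appendix.

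**LEMMA 1.** *Assume* A1 *and* A2. *For every $\varepsilon>0$ there is $\delta>0$ such that*
$$(1-\varepsilon)Q^*_{f,x,t_0}(\mu,\varphi)\le Q_{f,x}(\mu,\varphi)\le(1+\varepsilon)Q^*_{f,x,t_0}(\mu,\varphi)$$
*for all $x\in\mathcal X$, $t_0\in T$, all $\varphi$ and all finitely supported $\mu$ on $[t_0-\delta,t_0+\delta]$. The same holds for the Poisson model, with the same $Q^*$. If $g$ satisfies* A1 *with the same $\alpha$ and the same set of types, then $Q^*_{g,x,t_0}\le CQ^*_{f,x,t_0}$.*

A uniform two-point prior with $\varphi=\pm1$ gives, in particular,
$$\int\big(\sqrt{f(y|x,s)}-\sqrt{f(y|x,t)}\big)^2dy\le C|s-t|^\alpha.\tag{3}$$

Say that $\mathcal E$ *matches* $\mathcal F$ within a factor $K$ if the following holds. For every convex integral loss and every estimate in $\mathcal F$, some estimate in $\mathcal E$ has at most $K$ times its risk at every $\theta$.

**LEMMA 2.** *Consider dominated experiments with a common parameter set.*

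(i) *If $\mathcal E\succeq\mathcal F$, then $\mathcal E$ matches $\mathcal F$ within the factor $2$.*

(ii) *For each $\eta\in(0,1)$ there is $\tau\in(0,1)$, depending only on $\eta$, with the following property. Let $\mathcal E_s,\mathcal F_s$, $0<s\le1$, be experiments such that, for $s<s'$, $\mathcal E_s$ can be simulated from $\mathcal E_{s'}$ and $\mathcal F_s$ from $\mathcal F_{s'}$. If $\mathcal E_s\succeq\mathcal F_{\tau s}$ and $\mathcal F_s\succeq\mathcal E_{\tau s}$ for all $s$, then $\mathcal E_1$ matches $\mathcal F_{1-\eta}$ within the factor $1+\eta$.*

PROOF. *Step 1: testing errors.* Fix finitely supported positive measures $\mu_0,\mu_1$ on the parameter set. For a function $\psi$ homogeneous of degree one, write $\psi[\mathcal E]=\int\psi(\mu_0p,\mu_1p)$. Put
$$\psi_0(v,w)=\min(v,w),\qquad h_\kappa(v,w)=\frac{vw}{\kappa v+(1-\kappa)w},\quad0<\kappa<1.$$

Draw a label in $\{0,1\}$ together with a parameter, with weights proportional to $\kappa\mu_0$ and $(1-\kappa)\mu_1$. The quadratic Bayes risk for the label is a fixed multiple of $h_\kappa[\mathcal E]$. It also equals a constant plus the quadratic Bayes risk for $E[\text{label}\mid\theta]$. Hence
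$$\mathcal E\succeq\mathcal F\quad\text{implies}\quad h_\kappa[\mathcal E]\le h_\kappa[\mathcal F].\tag{4}$$
Since $\psi_0\le h_{1/2}\le2\psi_0$, in case (i) we have $\psi_0[\mathcal E]\le2\psi_0[\mathcal F]$.

For (ii), the functions $v\mapsto1/\{\kappa v+(1-\kappa)(1-v)\}$ span a dense subspace of $C[0,1]$. Indeed, expansion about $\kappa=1/2$ shows that a signed measure annihilating them has all its moments zero. Approximate $1/\max(v,1-v)$ uniformly within $\varepsilon$. This gives $\psi=\psi^+-\psi^-$, with $\psi^\pm$ finite nonnegative combinations of the $h_\kappa$, such that
$$|\psi-\psi_0|\le\varepsilon\psi_0,\qquad\psi^-\le C_\varepsilon\psi_0 .$$

Write $\mathcal E^i=\mathcal E_{\tau^i}$ and $\mathcal F^i=\mathcal F_{\tau^i}$. Then $\mathcal F^{2i-1}\succeq\mathcal E^{2i}\succeq\mathcal F^{2i+1}$. Simulation cannot decrease the testing error $\psi_0$. By (4), therefore,
$$(1-\varepsilon)\psi_0[\mathcal E_1]\le\psi[\mathcal E^{2i}]\le\psi[\mathcal F^{2i+1}]+\psi^-[\mathcal F^{2i+1}]-\psi^-[\mathcal F^{2i-1}].$$
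Average over $i=1,\dots,N$. The last two terms telescope, so
$$(1-\varepsilon)\psi_0[\mathcal E_1]\le(1+\varepsilon+C_\varepsilon/N)\,\psi_0[\mathcal F^{2N+1}].$$
Choose $\varepsilon$ small, then $N$ large, and then $\tau$ with $\tau^{2N+1}=1-\eta$. We obtain $\psi_0[\mathcal E_1]\le(1+\eta)\psi_0[\mathcal F_{1-\eta}]$ for all $\mu_0,\mu_1$.

*Step 2: Bayes risks.* We write estimation error as an integral of testing errors, a device familiar from Ziv and Zakai (1969). For continuous convex $\ell$ on $A$,
$$\ell(d)=\min\ell+\int_{u<d}(\ell')_+\,du+\int_{u>d}(-\ell')_+\,du .$$
For finitely many weights $v_\theta\ge0$, the function $\sum v_\theta\ell_\theta'$ is nondecreasing. Hence
$$\min_d\sum v_\theta\ell_\theta(d)=\sum v_\theta\min\ell_\theta+\int_A\min\Big\{\sum v_\theta(\ell_\theta')_+,\ \sum v_\theta(-\ell_\theta')_+\Big\}\,du .$$
Take $v_\theta=\mu\{\theta\}p_\theta$, and integrate over the data and over $z$. The first term is nonnegative and does not depend on the experiment. The second is an integral of testing errors. So the inequalities of Step 1 hold for the Bayes risks under every finitely supported prior.

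*Step 3: risk functions.* Let $P_0$ be a probability dominating the experiment. The estimates form a convex, weakly compact subset of $L_2(P_0\times\xi)$. Each $R(\theta,\cdot)$ is convex and norm continuous on this set, hence weakly lower semicontinuous. By Step 2 and the minimax theorem, the required risk bound can be met on any finite set of parameters. The finite intersection property gives one estimate that meets it everywhere. □

PROOF OF THEOREM 1. *(b) implies (c).* Take $\tau$ from Lemma 2(ii). A prior on $\Theta$ induces a prior on $\theta(x_i)$, with $\varphi$ replaced by its conditional mean. For small $\delta$, Lemma 1 gives $Q_{f,x_i}\ge\tau Q_{g,x_i}$ and $Q_{g,x_i}\ge\tau Q_{f,x_i}$.

Let $\mathcal E_s$ and $\mathcal F_s$ retain each response, from $f$ and $g$ respectively, with probability $s$. Retention multiplies the form of a single response by $s$. Since the order passes to products, Lemma 2(ii) applies and gives (c).

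*(c) implies (a).* Take all $x_i=x$, and let $\Theta$ consist of the constants $t+hn^{-1/\alpha}$, $h\in H$. By (3), deleted responses can be replaced by simulated ones at a total variation cost $O(\sqrt\eta)$. It follows from (c) that the quadratic Bayes risks of the two experiments differ by $o(1)$.

The standard measure of an experiment $(P_h)_{h\in H}$ is the law of $v=(p_h/\sum_{h'}p_{h'})_h$ under $\sum_hP_h$. For finite $H$, Le Cam convergence is equivalent to weak convergence of standard measures [Le Cam (1986)]. Pass to a subsequence along which the two standard measures converge, to $S$ and $S'$.

For positive prior weights $\mu_h$ and $\varphi(h)=1/\mu_h$, the second moment of the posterior mean is the integral of $(\sum_h\mu_hv_h)^{-1}$ against the standard measure. These integrals therefore agree for $S$ and $S'$. By homogeneity they agree for all positive vectors $\mu$. Differentiating at $\mu=(1,\dots,1)$ shows that all moments agree. Thus $S=S'$.

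*(a) implies (b).* Fix $x$, an interior $t$, a prior $\mu$ on a finite set $H$, and $\varphi$. Let $V_n(\sigma)$ be the variance of the posterior mean of $\varphi(h)$ given $n$ observations from $f(\cdot|x,t+\sigma hn^{-1/\alpha})$. Let $\mu_i$ be the posterior after $i$ observations. Orthogonality of martingale increments and Lemma 1 give, as $n\to\infty$,
$$V_n(\sigma)=(1+o(1))\frac{\sigma^\alpha}{n}\sum_{i=0}^{n-1}E\,Q^*_{f,x,t}(\mu_i,\varphi).$$
Applied to indicator functions, this shows that $E|\mu_i-\mu|^2\le C\sigma^\alpha$ for all $i\le n$ and large $n$. Since $Q^*$ is bounded and continuous in the prior,
$$\lim_{\sigma\to0}\limsup_{n\to\infty}\big|\sigma^{-\alpha}V_n(\sigma)-Q^*_{f,x,t}(\mu,\varphi)\big|=0 .$$
By (a), the values of $V_n(\sigma)$ for $f$ and $g$ differ by $o(1)$. This proves (b) for interior $t$, and continuity extends it to $T$. □

PROOF OF THEOREM 2. We treat families and Poisson models together. Write $\Lambda_\theta=f(y|x,\theta(x))P(dx)\,dy$, with the intensities in place of $f$ for a Poisson model. Let $\Pi_f(N)$ be the Poisson process with intensity $N\Lambda_\theta$. Outside an event of probability $Ce^{-cn}$, a sample of size $n$ can be simulated from $\Pi_f((1+\eta)n)$, and it can simulate $\Pi_f((1-\eta)n)$.

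*Step 1: ordering Poisson processes.* For priors on $\Theta$, put $Q_f=\int Q_{f,x}\,P(dx)$. We claim that, on any subset of $\Theta$,
$$NQ_f\ge N'Q_g\quad\text{implies}\quad\Pi_f(N)\succeq\Pi_g(N').\tag{5}$$
Split each process into $m$ independent pieces. For fixed $\varphi$ and a fixed finite support, the form (2) of $\Pi_f(N/m)$ is $NQ_f/m+O(m^{-2})$, uniformly in the prior weights. Indeed, outcomes with one point contribute this amount. The empty outcome contributes $O(m^{-2})$, because $\nu$ has mass zero. The other outcomes have probability $O(m^{-2})$. Replace the pieces one at a time and let $m\to\infty$ to obtain (5).

*Step 2: a preliminary estimate.* We use a weighted version of the minimum distance estimate of Yatracos (1989). Fix $\delta>0$. By A3, there is $\kappa>0$ such that $\|f(\cdot|x,s)-f(\cdot|x,t)\|_1\ge10\kappa$ when $|s-t|\ge\delta$. For a Poisson model this follows from compactness, since the distance is continuous and is positive for $s\neq t$. By (3), the distance is at most $\kappa$ when $|s-t|\le\delta'$, for some $\delta'\in(0,\delta]$.

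Take a finite $\delta'$-net $\{\theta_l\}\subset\Theta$, and let $B_{lm}=\{|\theta_l-\theta_m|>\delta\}$. Let $B_0$ be the union of the $P$-null sets among the $B_{lm}$. For the remaining ordered pairs, put
$$A_{lm}=\{(x,y):x\in B_{lm},\ f(y|x,\theta_l(x))>f(y|x,\theta_m(x))\},\qquad|\Lambda|_*=\max_{l,m}\frac{|\Lambda(A_{lm})|}{P(B_{lm})}.$$
For each of these pairs, $|\Lambda_{\theta_l}-\Lambda_{\theta_m}|_*\ge5\kappa$.

Let $\hat\Lambda$ be the counting measure of $\Pi_f(\eta n)$ divided by $\eta n$, and let $U$ minimize $|\hat\Lambda-\Lambda_{\theta_U}|_*$. Poisson tail bounds give $|\hat\Lambda-\Lambda_\theta|_*\le\kappa$ with probability at least $1-Ce^{-cn}$, uniformly in $\theta$. On this event $|\Lambda_{\theta_U}-\Lambda_{\theta_m}|_*\le4\kappa$, where $\theta_m$ is a net element within $\delta'$ of $\theta$. Hence $B_{Um}$ is null, and $\theta\in\Theta_U$, where
$$\Theta_l=\{\theta\in\Theta:|\theta-\theta_l|\le2\delta\text{ outside }B_0\}.$$
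It therefore suffices to construct an estimate for each $\Theta_l$ from independent data, and to use the one selected by $U$.

*Step 3: proof of* (i). For small $\delta$, Lemma 1 gives $Q_f\ge\tau Q_g$ and $Q_g\ge\tau Q_f$ on each $\Theta_l$. By (5) and Lemma 2(ii), $\Pi_f(n)$ matches $\Pi_g((1-\eta)n)$ on $\Theta_l$ within the factor $1+\eta$. Add the preliminary estimate, return to fixed sample sizes and rename $\eta$.

*Step 4: proof of* (ii). Let $\eta<1/3$, $\sigma^\alpha=(1-\eta)^5$ and $N=n/(1-\eta)^2$. For $\theta\in\Theta_l$, let $\tilde g$ denote the model $g$ with regression function $\theta_l+\sigma(\theta-\theta_l)$. This function lies in $\Theta$ by convexity.

By Lemma 1 and the scaling of $Q^*$, for small $\delta$ each of $Q_{\tilde g}$ and $\sigma^\alpha Q_f$ is at least $\tau$ times the other. So $\Pi_f(\sigma^\alpha N)$ matches $\Pi_{\tilde g}((1-\eta)N)$ on $\Theta_l$ within the factor $1+\eta$.

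Up to an exponentially small error, the latter process supplies a sample of size $n$. Apply to it a minimax estimate $\hat d$ for $g$, which exists by the compactness used in Lemma 2. Then $\Psi_{\theta_l}+(\hat d-\Psi_{\theta_l})/\sigma$, truncated to $A$, has risk at most $\sigma^{-p}M_n(g)+Ce^{-cn}$. Since $\sigma^\alpha N+\eta n\le(1-\eta)n$, we obtain
$$M_n(f)\le(1+\eta)\sigma^{-p}M_n(g)+Ce^{-cn}.$$
The same inequality holds with $f$ and $g$ interchanged.

By (3), Le Cam's two-point bound along a segment in $\Theta$ gives $M_n(f)\ge cn^{-p/\alpha}$. The exponential terms are thus negligible. Let $n\to\infty$ and then $\eta\to0$.

*Step 5: proof of* (iii). By the last assertion of Lemma 1, a fixed small $\sigma$ gives $8Q_{\tilde g}\le Q_f$ on each $\Theta_l$. Then $\Pi_f(n/4)\succeq\Pi_{\tilde g}(2n)$. Step 4, with Lemma 2(i), gives $M_n(f)\le2\sigma^{-p}M_n(g)+Ce^{-cn}$. The reverse bound follows by symmetry. □

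REMARK 1. The exponential, half-normal and half-Cauchy families of Example 1 have the same Poisson model, namely the support boundary model. Their minimax $L_1$-risks are therefore asymptotically equal to its minimax $L_1$-risk on every convex sup-norm compact class.

Risk bounds for functionals in that model, such as those of Reiss and Selk (2017) and Reiss and Wahl (2019), carry over to these families on uniformly bounded Hölder classes. A bound $Cn^{-r}$ becomes $(C+o(1))n^{-r}$, however small the smoothness. Since Theorem 2(i) holds at every $\theta$, adaptation over subclasses of a compact $\Theta$ carries over as well.

REMARK 2. The estimates use the form of $f$ and come from a minimax argument, so no efficient algorithm is claimed. Sup-norm loss and singularities of unequal orders are not covered. We do not assert that the regression experiments are close in Le Cam distance.

## APPENDIX

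**An inversion formula.** Let $0<\beta<2$ and $\lambda(u)=au_+^{\beta-1}+b(-u)_+^{\beta-1}$. Suppose that $B=a^2+b^2+2ab\cos\pi\beta>0$. This holds for each type in A1, uniformly on $\mathcal X\times T$.

We invert $\lambda$ by Marchaud derivatives [see Samko, Kilbas and Marichev (1993)]. Put
$$\Delta_hr(v)=r(v)-2r(v+h)+r(v+2h),\qquad k_\beta=\int_0^\infty(1-e^{-h})^2h^{-1-\beta}dh,$$
$$Dr(v)=\frac1{B\,\Gamma(\beta)k_\beta}\int_0^\infty\{a\Delta_hr(v)+b\Delta_{-h}r(v)\}h^{-1-\beta}dh .$$

Two cases are needed. First, if $r\in C^2$ is supported in $[-2,2]$, then
$$|Dr(v)|\le C\|r\|_{C^2}(1+|v|)^{-1-\beta}.\tag{6}$$
Second, suppose $r$ is supported in $|t-u|\le3\rho$, and $|r^{(i)}(t)|\le C|t-u|^{\beta-1+\gamma-i}$ for $t\neq u$ and $i=0,1,2$. Then
$$|Dr(v)|\le CK(v-u),\qquad K(z)=|z|^{\gamma-1}\min\{1,(\rho/|z|)^{\beta+\gamma}\}.\tag{7}$$
The kernel $K$ is symmetric, decreases in $|z|$, and has integral $C\rho^\gamma$.

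To prove (7), split the integral at $h=|v-u|/4$. Use the bound on $r''$ below this point and the bound on $r$ above it. Each part is $O(|v-u|^{\gamma-1})$. When $|v-u|>6\rho$, the support condition gives the further bound $C\|r\|_1|v-u|^{-1-\beta}$. The proof of (6) is the same, with the split at $h=1$.

In both cases,
$$\int r\,d\nu=\int Dr(v)\,(\lambda*\nu)(v)\,dv\tag{8}$$
for every finitely supported $\nu$ of mass zero, provided in the second case that $\nu\{u\}=0$.

To see this, note that (6) and (7) hold with absolute values inside the integral. By Fubini's theorem, $D$ has Fourier multiplier
$$\{a(-i\omega)^\beta+b(i\omega)^\beta\}/\{B\,\Gamma(\beta)\}.$$
For $\omega\ne0$, the operator $\chi\mapsto\int\chi(v)\lambda(v-\cdot)\,dv$ has the reciprocal multiplier $\Gamma(\beta)\{a(-i\omega)^{-\beta}+b(i\omega)^{-\beta}\}$. Thus
$$\int Dr(v)\lambda(v-t)\,dv-r(t)$$
has Fourier transform supported at the origin, and is a polynomial in $t$ almost everywhere. It is $o(|t|)$ at infinity and continuous for $t\ne u$. It is therefore constant for $t\ne u$, which gives (8).

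**Proof of Lemma 1.** Translate so that $t_0=0$. Fix $j$ and drop it from the notation. Put
$$G=\lambda*\nu,\qquad\|F\|^2=\int F^2/w,\qquad q=\|G\|^2.$$
Note that $G$ vanishes wherever $w$ does. We choose $\rho$ small first, and then $\delta\le\rho/2$. All bounds are uniform in $x,t_0,\mu$ and $\varphi$.

*Step 1: smooth functions.* For $\psi\in C^2[-\delta,\delta]$,
$$\Big(\int\psi\,d\nu\Big)^2\le C\delta^{2-\alpha}\sup(|\psi'|^2+|\psi''|^2)\,q.\tag{9}$$
Indeed, dilate the parameter by $1/\delta$, which replaces $q$ by $\delta^{-\alpha}q$. Extend $\psi(\delta\,\cdot)-\psi(0)$ from $[-1,1]$ to a function $r$ supported in $[-2,2]$, with $\|r\|_{C^2}\le C\delta\sup(|\psi'|+|\psi''|)$. By (6), the dilated weight satisfies $\int(Dr)^2w\le C\|r\|_{C^2}^2$. Now (8) and the Cauchy–Schwarz inequality give (9).

*Step 2: away from the singularities.* By (9) and A2, the set $S$ contributes at most $C_\rho\delta^{2-\alpha}q$ to $Q_{f,x}$. Applying (9) to $\psi(t)=\lambda(u-t)$ also gives
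$$\int_{|u|>\rho}G^2/w\le C_\rho\delta^{2-\alpha}q\int_{|u|>\rho}|u|^{\alpha-3}du .$$
For fixed $\rho$, both contributions are $o(1)q$ as $\delta\to0$.

*Step 3: near a singularity.* For small $\rho$, the sets $y_j(x,[-\rho,\rho])$ are disjoint. The $j$th contributes
$$\int_{-\rho}^{\rho}(\nu f_j)^2/(\mu f_j)\,du$$
to $Q_{f,x}$. By (1), $\mu f_j=(1+o(1))w$ on $[-\rho,\rho]$ as $\rho\to0$.

Let $G_+$ and $G_-$ be the convolutions of $\nu$ with $u_+^{\beta-1}$ and $(-u)_+^{\beta-1}$. Since $\nu$ has mass zero,
$$\nu f_j(u)=G(u)+\{a(u)-a(0)\}G_+(u)+\{b(u)-b(0)\}G_-(u)+F(u),\tag{10}$$
where $F(u)=\int r(u|x,t)\,\nu(dt)$ for $|u|\le\rho$. Set $F=0$ elsewhere. We show that the last three terms of (10), restricted to $[-\rho,\rho]$, have norm $o(1)\|G\|$ as $\rho\to0$.

Multiply $r(u|x,\cdot)$ by a smooth cutoff on the scale $\rho$, equal to one for $|t-u|\le2\rho$ and to zero for $|t-u|\ge3\rho$. This does not change $F$. By (7) and (8), for almost every $u$,
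$$|F(u)|\le C\int K(u-v)|G(v)|\,dv.\tag{11}$$

For a left endpoint, $b\equiv0$ and $G_+=G/a(0)$, so only $F$ needs attention. Here $Dr(v)=0$ for $v>u$, and the integral in (11) may be restricted to $v<u$. For $0<u-t\le2\rho$,
$$\int_t^u(u-v)^{\gamma-1}(v-t)^{\beta-1}dv\le C\rho^\gamma(u-t)^{\beta-1}.$$
Hence $\int_{v<u}K(u-v)w(v)\,dv\le C\rho^\gamma w(u)$. The Cauchy–Schwarz inequality gives
$$F^2/w\le C\rho^\gamma K*(G^2/w),$$
so $\|F\|\le C\rho^\gamma\|G\|$. A right endpoint is symmetric.

For the other two types we use the theorems of Muckenhoupt (1972) and Hunt, Muckenhoupt and Wheeden (1973). Write $\langle\cdot\rangle_I$ for the average over an interval $I$. If $\langle w\rangle_I\langle1/w\rangle_I\le C_0$ for all $I$, then the Hardy–Littlewood maximal operator $\mathcal M$ and the Hilbert transform $\mathcal H$ are bounded on $L_2(1/w)$, with norms depending only on $C_0$.

For a cusp, $w$ is constant. For a two-sided singularity, $\lambda$ is comparable to $|u|^{\alpha-1}$, which satisfies the condition because $0<\alpha<2$. The harmonic mean is concave, so
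$$\frac1{\langle1/w\rangle_I}\ge\int\frac{\mu(dt)}{\langle1/\lambda(\cdot-t)\rangle_I}\ge\frac{\langle w\rangle_I}{C_0}.$$
Thus $w=\lambda*\mu$ satisfies the condition with a constant independent of $\mu$.

By (11), $|F|\le C\rho^\gamma\mathcal MG$, and again $\|F\|\le C\rho^\gamma\|G\|$. Away from the origin, the Fourier transform of $G_\pm$ is that of $G$ multiplied by a bounded function of $\operatorname{sign}\omega$. These three functions belong to $L_s(R)$ for some $1<s<\infty$. Hence each of $G_\pm$ is a linear combination of $G$ and $\mathcal HG$, and
$$\|G_\pm\|\le C\|G\|.\tag{12}$$
Uniform continuity of $a$ and $b$ now controls the middle terms of (10).

Summing over $j$ and using Step 2 proves the first assertion. The total mass of $f$ was never used. The argument therefore applies to the Poisson model, which satisfies A2, and (1) with $r_j=0$.

Finally, two singularities of the same type and order have comparable weights $w$. Their forms $q$ are proportional for endpoints, and comparable by (12) otherwise. This proves the last assertion. □

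**Proof of Theorem 3.** The Hellinger affinity between the laws with means $\sin s$ and $\sin s'$, for $|s|,|s'|<\pi/2$, is $\cos\{(s-s')/2\}$. So $f$ and $g$ have the same Hellinger distances and the same Fisher information. Local asymptotic normality gives (a).

Choose rapidly increasing integers $N_k$. For a given $k$, write $N=N_k$, $n=N^{12}$ and $\delta_k=1/(2k)$. In $(2^{-k},2^{-k+1}]$ place disjoint intervals $V_j,W_j$, $j\le N^6$, with
$$|V_j|=2^{-k-1}N^{-6},\qquad|W_j|=2^{-k-1}N^{-10}.$$
Cut each $W_j$ into $n^3$ equal cells. Call this arrangement block $k$.

Let $\Theta$ consist of the functions that vanish outside the blocks and satisfy two conditions in every block $k$. On each cell, $\theta$ is a constant in $[-\delta_k,\delta_k]$. On $V_j$, it equals $N^{-3}$ times its average over $W_j$. This class is convex. It is sup-norm compact, because each block is finite dimensional and $\delta_k\to0$.

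*Upper bound.* Take $n$ observations from $f$. In block $k$, estimate $\theta$ by zero on $W_j$, and on $V_j$ by
$$\frac{N^{-3}}{n|W_j|}\sum_iY_i\,I(X_i\in W_j).$$
The latter estimate is unbiased, with standard deviation at most $2^{(k+1)/2}N^{-4}$. The $V_j$ together, and the $W_j$ together, each contribute at most $N^{-4}=n^{-1/3}$ to the risk.

On earlier blocks, $\theta$ is constant on $D_k$ known intervals, where $D_k$ depends only on $N_1,\dots,N_{k-1}$. Unbiased estimates on these intervals have total $L_1$-risk at most $(D_k/n)^{1/2}$. On later blocks, the estimate zero has loss at most $N_{k+1}^{-3}$. Both terms are below $n^{-1/3}$ if $N_k$ grows fast enough.

*Lower bound.* The function $m(t)=(t+\sqrt{1-t^2})/\sqrt2$ is increasing and strictly concave on $T$. So there is $t_k\in(-\delta_k,0)$ with
$$m(t_k)=\{m(\delta_k)+m(-\delta_k)\}/2 .$$
Set $\theta=0$ outside block $k$, and draw independent fair bits, one for each $j$. If the $j$th bit is one, put $\theta=t_k$ on $W_j$. If it is zero, give the cells of $W_j$ independent, equally likely values $\pm\delta_k$.

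In the first case the value on $V_j$ is $t_kN^{-3}$. In the second, its mean absolute value is at most $n^{-3/2}$. Replacing the latter values by zero changes the law of the data by $O(n^{-1/2})$ in total variation, and the expected loss by at most $n^{-3/2}$. Make this replacement.

With probability at least $1-1/n$, no cell contains two design points. Under $g$, the responses in the $W_j$ are then independent of the bits, by the choice of $t_k$. The interval $V_j$ contains on average $2^{-k-1}N^6$ points, so its responses carry Kullback information $O(2^{-k})$ about the $j$th bit. The laws of the data under the two values of this bit are therefore $o(1)$ apart in total variation.

Summing the two-point bounds over the $V_j$ gives
$$M_n(g)\ge c\,2^{-k}|t_k|\,n^{-1/4}-n^{-3/2}$$
for large $k$. Since $t_k$ does not depend on $N_k$, this exceeds $n^{-1/4}/\log n$ when $N_k$ is large enough. □

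## REFERENCES

BARAUD, Y., BIRGÉ, L. and SART, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* **207** 425–517.

BROWN, L. D. and LOW, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* **24** 2384–2398.

BROWN, L. D. and ZHANG, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* **26** 279–287.

GRAMA, I. and NUSSBAUM, M. (2002). Asymptotic equivalence for nonparametric regression. *Math. Methods Statist.* **11** 1–36.

HALL, P. and VAN KEILEGOM, I. (2009). Nonparametric "regression" when errors are positioned at end-points. *Bernoulli* **15** 614–633.

HUNT, R., MUCKENHOUPT, B. and WHEEDEN, R. (1973). Weighted norm inequalities for the conjugate function and Hilbert transform. *Trans. Amer. Math. Soc.* **176** 227–251.

IBRAGIMOV, I. A. and HAS'MINSKII, R. Z. (1981). *Statistical Estimation: Asymptotic Theory.* Springer, New York.

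JIRAK, M., MEISTER, A. and REISS, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.* **42** 1970–2002.

KÖRNER, J. and MARTON, K. (1977). Comparison of two noisy channels. In *Topics in Information Theory* 411–423. North-Holland, Amsterdam.

LE CAM, L. (1986). *Asymptotic Methods in Statistical Decision Theory.* Springer, New York.

MAKUR, A. and POLYANSKIY, Y. (2018). Comparison of channels: Criteria for domination by a symmetric channel. *IEEE Trans. Inform. Theory* **64** 5704–5725.

MEISTER, A. and REISS, M. (2013). Asymptotic equivalence for nonparametric regression with non-regular errors. *Probab. Theory Related Fields* **155** 201–229.

MUCKENHOUPT, B. (1972). Weighted norm inequalities for the Hardy maximal function. *Trans. Amer. Math. Soc.* **165** 207–226.

REISS, M. and SELK, L. (2017). Efficient estimation of functionals in nonparametric boundary models. *Bernoulli* **23** 1022–1055.

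REISS, M. and WAHL, M. (2019). Functional estimation and hypothesis testing in nonparametric boundary models. *Bernoulli* **25** 2597–2619.

SAMKO, S. G., KILBAS, A. A. and MARICHEV, O. I. (1993). *Fractional Integrals and Derivatives.* Gordon and Breach, Yverdon.

YATRACOS, Y. G. (1989). A regression type problem. *Ann. Statist.* **17** 1597–1607.

ZIV, J. and ZAKAI, M. (1969). Some lower bounds on signal parameter estimation. *IEEE Trans. Inform. Theory* **15** 386–391.
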